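# Joint Coverage and Delay Optimization from Straggler Times: Submodular Bandits with Square-Root Dependence on the Number of Beamwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server runs synchronous federated learning with $U$ unmanned aerial vehicles (UAVs), each with $W$ beamwidths. After each round it observes only the total coverage and a bounded reward for the delay of the slowest UAV. Treating the $W^U$ configurations as unrelated arms makes learning exponentially slow. We assume that coverage adds over the UAVs and that each UAV's delay is a random nondecreasing function of its own beamwidth. The delays may be arbitrarily dependent. For any linear scalarization we obtain regret $\tilde O(U^2\sqrt{WT})$ over $T$ rounds, even against an oblivious adversary. For continuous beamwidths and Lipschitz coverage the regret is $\tilde O(U^{4/3}T^{2/3})$, with the same exponent of $T$ as for one UAV. The first bound holds for all bounded submodular losses on a product of chains. In a stationary network, $\tilde O(U^4W/\varepsilon^2)$ rounds suffice to match the entire Pareto front within $\varepsilon$ by time sharing. For large $T$ and small $\varepsilon$, the exponents of $W$, $T$ and $\varepsilon$ are optimal. These methods need exponential computation, and we give a second one with $O(UW)$ operations per round and regret $\tilde O(U\sqrt{WT}+\sqrt U\,T^{3/4})$. In contrast, reaching a prescribed Pareto point with a single configuration can require superpolynomially many rounds.

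**Index Terms:** Federated learning, unmanned aerial vehicles, stragglers, multi-objective bandits, submodular minimization.

## I. Introduction

In a UAV-enhanced sensor network, each UAV collects data from the ground and acts as a client in federated learning (FL). A wider beam reaches more sensors, but it also lengthens the UAV's update. Since the server waits for all clients, the slowest UAV determines the duration of the round.

Yahya, Maghsudi and Stańczak [1] formulated this tradeoff as a bi-objective bandit. They applied the algorithms of [2] and developed a cost-aware elimination method. Each of these methods tries all $W^U$ configurations, and the authors identify this growth as a main difficulty. Bandits with maximum-value rewards avoid such growth [3], [4], but those results assume independent outcomes and observe individual outcomes or the maximizing index.

Another relevant line of work is submodular minimization. For set functions, which correspond to $W=2$, Hazan and Kale [5] obtain bandit regret $O(UT^{2/3})$, and Ito [6] finds an $\varepsilon$-minimizer with $O(U^3/\varepsilon^2)$ noisy evaluations. Bach [7] represents a submodular function on $\{0,\dots,W-1\}^U$ by a convex function of $U(W-1)$ variables. Axelrod, Liu and Sidford [8] give fast algorithms for exact evaluations.

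Bandit convex optimization [9]–[11] can be applied to Bach's extension. However, any general regret bound for that problem is at least linear in the dimension [12], and hence in $W$. Table I compares these approaches with ours.

**Table I.** Regret guarantees, without logarithmic factors.

| Approach | Regret with $W$ beamwidths | Exponent of $T$, continuous beams |
|---|---|---|
| One arm per configuration | $\sqrt{W^UT}$ | $(U+1)/(U+2)$ |
| Convex extension [7] with [10] | $(UW)^{5/2}\sqrt T$ | $6/7$ |
| Convex extension with any general convex bound | $UW\sqrt T$ at best | $3/4$ at best |
| Theorem 1 | $U^2\sqrt{WT}$ | $2/3$ |
| Lower bound for large $T$ (Theorem 4) | $U\sqrt{WT}$ | $2/3$ |

### A. Motivation

Every exploratory round consumes flight time and energy. Moreover, independence between UAVs is hard to justify, since they share weather, sunlight for energy harvesting and a ground server. We therefore ask what can be learned from the two rewards used in [1], with no independence assumption.

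For one UAV with a continuous beamwidth, the natural regret is $T^{2/3}$ [13]. For a general Lipschitz function of $U$ variables it is $T^{(U+1)/(U+2)}$ [14]. We show that a whole fleet can be tuned at the first rate, up to a polynomial factor in $U$.

### B. Submodular Bandits as a Solution Framework

A maximum of nondecreasing functions of separate variables is submodular. The standard linear lower bound for a submodular function adds up as many as $U(W-1)$ increments. Estimating them separately accumulates noise and gives an error linear in $W$.

Our main idea is a lower bound that depends nonlinearly on the configuration. It uses only $\tilde O(U)$ pieces for each configuration, and each piece involves a binary choice per UAV. All pieces come from one family of size $\tilde O(UW)$. On average over the learner's distribution, this bound is at least as tight as the standard one.

### C. Our Contributions

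Under the model of Section II, we prove the following results.

- Bandits with bounded submodular losses on $\{0,\dots,W-1\}^U$ admit regret $\tilde O(U^2\sqrt{WT})$, with exponential computation. To our knowledge, no earlier bound combines $\sqrt{WT}$ with polynomial dependence on $U$.
- A decentralized algorithm with $O(W)$ operations per UAV and round has regret $\tilde O(U\sqrt{WT}+\sqrt U\,T^{3/4})$.
- In a stationary network, all linear scalarizations can be solved together in $\tilde O(U^4W/\varepsilon^2)$ rounds.
- For large $T$ and small $\varepsilon$, regret $\Omega(U\sqrt{WT})$ and $\Omega(U^2W/\varepsilon^2)$ rounds are necessary.
- Chebyshev scalarization can require $U^{\Omega(\log U)}$ rounds at accuracy of order $1/U$, even for $W=2$.

### D. Paper Organization

Section II gives the model, Section III its structure, and Section IV the learning objectives. Section V treats regret, Section VI the Pareto front, and Section VII lower bounds. Section VIII concludes. The longer proofs are in the Appendix.

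## II. System Model

A configuration is a vector $\theta\in\{0,\dots,W-1\}^U$ with $W\ge2$. Larger entries mean wider beams.

In round $t$, a random network state determines each UAV's normalized coverage $C_{i,t}(w)$ and delay $D_{i,t}(w)$ at every level $w$. **Both are nondecreasing in $w$ in every state.** The rewards are

$$
X_t^{\rm cov}(\theta)=\sum_{i=1}^U C_{i,t}(\theta_i)\in[0,1],\qquad
X_t^{\rm delay}(\theta)=g\Big(\max_i D_{i,t}(\theta_i)\Big),
$$

where $g$ is nonincreasing with values in $[0,1]$. One example is a normalized reciprocal, as in [1]. The server chooses $\theta_t$ and observes only these two rewards at $\theta_t$.

Coverage is additive when footprints do not overlap, as in the circle-packing deployment simulated in [1]. Monotonicity expresses that a wider beam hears a superset of the sensors with a lower antenna gain. The model excludes interference through which one UAV's beamwidth changes another's delay.

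The states do not depend on the server's choices. Otherwise, dependence across UAVs and rounds is arbitrary. We call the network *stationary* if the states are i.i.d. over rounds, and then write $c(\theta)$ and $r(\theta)$ for the two mean rewards.

In the *continuous model*, $\theta\in[0,1]^U$, and we also assume that $\mathbb E X_t^{\rm cov}$ is $1$-Lipschitz in the maximum norm. The delays need not be continuous.

## III. The Round Duration and Its Dependency on the Beamwidths

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. A function $f$ is *submodular* if

$$f(\theta\wedge\theta')+f(\theta\vee\theta')\le f(\theta)+f(\theta').$$

It is *separable* if it is a sum of functions of single coordinates. A *chain* is a totally ordered set of configurations. For a weight $\lambda\in[0,1]$, define the loss

$$f_t=1-\lambda X_t^{\rm cov}-(1-\lambda)X_t^{\rm delay}.\tag{1}$$

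**Proposition 1.** *The loss (1) is submodular and takes values in $[0,1]$. Its total variation along any chain is at most $1$.*

*Proof.* The function $1-X_t^{\rm delay}$ is a maximum of nondecreasing functions of single coordinates. Its value at $\theta\vee\theta'$ is the larger of its values at $\theta$ and $\theta'$, and its value at $\theta\wedge\theta'$ is at most the smaller. Coverage is separable. Finally, both rewards are monotone and lie in $[0,1]$. ∎

We will work on boxes $\mathcal B=\prod_i\{0,\dots,n_i\}$ with $n_i<W$, and on their translates. The *height* of the box is $n=\sum_i n_i$. For $a\le a'$, let $[\theta]_{a,a'}=(\theta\wedge a')\vee a$. The next statement is the classical greedy inequality [15], [7].

**Proposition 2.** *Let $f$ be submodular on a box, and let $a^0\le\dots\le a^m$ run from its bottom to its top. Then*

$$f(\theta)\ge\sum_{k=1}^m f([\theta]_{a^{k-1},a^k})-\sum_{k=1}^{m-1}f(a^k),\tag{2}$$

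*with equality if $f$ is separable.*

*Proof.* Submodularity for the pair $\theta\wedge a^k$, $a^{k-1}$ gives

$$f(\theta\wedge a^k)-f(\theta\wedge a^{k-1})\ge f([\theta]_{a^{k-1},a^k})-f(a^{k-1}),$$

with equality in the separable case. Sum over $k$. ∎

For a maximal chain, let $m_{i,v}$ be the increment of $f$ when coordinate $i$ reaches $v$. Then (2) becomes

$$f(\theta)\ge\varphi(\theta):=f(0)+\sum_i\sum_{v=1}^{\theta_i}m_{i,v}.\tag{3}$$

The function $\varphi$ is separable and equals $f$ on the chain.

## IV. Problem Formulation

### A. Objective 1: Minimizing the Scalarized Regret

For a given weight and a known horizon $T\ge2$, the regret is

$$\mathrm{Reg}_T=\sup_\theta\ \mathbb E\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta)\big).$$

To prove upper bounds, we may condition on the states and regard the losses as fixed.

### B. Objective 2: Identifying the Tradeoff

In a stationary network, put $f_\lambda=1-\lambda c-(1-\lambda)r$. An *$\varepsilon$-front* assigns to every $\lambda\in[0,1]$ a configuration $\theta^\lambda$, from a finite list, such that $f_\lambda(\theta^\lambda)\le\inf f_\lambda+\varepsilon$.

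This accounts for the whole Pareto front, including its nonconvex parts. Fix any configuration $\theta$. By the minimax theorem, some mixture of the listed configurations has mean rewards at least $c(\theta)-\varepsilon$ and $r(\theta)-\varepsilon$. Since the reward space is a plane, two configurations suffice. The server realizes the mixture by alternating between them over the FL rounds.

Throughout, $\tilde O$ hides fixed powers of logarithms of $U,W,T,1/\varepsilon$ and $1/\delta$, where $\delta$ is a failure probability.

## V. Solution for the Scalarized Problem

### A. A Dyadic Decomposition

Let $q$ be a distribution with full support on $\mathcal B$, with $q(\theta_i=v)\ge2^{-L}$ for all $i,v$. Its *quantile path* is

$$a_i(u)=\min\{v:q(\theta_i\le v)>u\}\quad(0\le u<1),\qquad a_i(1)=n_i.$$

For uniform $u$, the configuration $a(u)$ has the same marginals as $q$.

Draw $s$ uniformly from $[0,1)$ and define the grids

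$$\Gamma_j=\{(s+k2^{-j})\bmod1:k\in\mathbb Z\},\qquad 0\le j\le L.$$

The *cells of depth $j$* are the closed intervals into which $\Gamma_j$ cuts $[0,1]$. At depth $-1$ we set $\Gamma_{-1}=\emptyset$. For a cell $J=[u,u']$, write $[\theta]_J=[\theta]_{a(u),a(u')}$, and let $d_J$ count the coordinates in which $a(u)$ and $a(u')$ differ.

The cell is *clear for $\theta$* if no $i$ satisfies $a_i(u)<\theta_i<a_i(u')$. In that case $[\theta]_J$ is a corner of the box between $a(u)$ and $a(u')$. We identify these corners with $\{0,1\}^{d_J}$.

Start from $[0,1]$. Keep every clear cell, and replace every other cell by the one or two cells of the next depth inside it. Let $\mathcal P(\theta)$ be the resulting set of cells and $\mathcal C(\theta)$ its set of interior cut points. Put $M=2U(L+1)$.

**Proposition 3.** *The procedure stops by depth $L$, and the following statements hold.*

1. *$|\mathcal P(\theta)|=|\mathcal C(\theta)|+1\le M$.*
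2. *If $u\in\Gamma_j\setminus\Gamma_{j-1}$, then $q(u\in\mathcal C(\theta))\le U2^{1-j}$.*
3. *At each depth, $\sum_Jd_J\le n$. Over all $\theta$, at most $2n$ cells and $n$ new cut points occur at that depth.*

*Proof.* See Appendix A. ∎

### B. Exploring the Corners of a Cell

We next estimate a lower bound at many corners from one observation. The estimate must also account for the loss incurred by making that observation.

**Proposition 4.** *Let $\nu$ be a distribution on $\{0,1\}^d$ and let $0<\zeta\le1/2$. One can construct a set $S$ with $\nu(S)\ge1/2$, a random pair $(\xi,b)$ with $b\in\{0,1\}^d$, and functions $k_x(\xi)$ for $x\in S$ with*

$$|k_x|\le A(d):=C_0(d+1)\ln^2\frac{d+2}{\zeta},$$

*where $C_0\ge1$ is an absolute constant, such that every submodular $h:\{0,1\}^d\to[0,1]$ satisfies:*

1. *$\mathbb E[k_x(\xi)h(b)]\le h(x)+\zeta$ for all $x\in S$;*
2. *$\sum_x\nu(x\mid S)\,\mathbb E[k_x(\xi)h(b)]\ge\mathbb Eh(b)-\zeta$;*
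3. *$\mathbb Eh(b)\ge\sum_x\nu(x\mid S)\varphi(x)-\zeta$ for every separable $\varphi\le h$.*

*Proof.* See Appendix B. ∎

The set $S$ comes from outlier removal in the sense of Dunagan and Vempala [16]. Gaussian exploration at a small multiple of the learner's covariance follows an idea of Bubeck, Lee and Eldan [9].

### C. The Main Algorithm

Given $q$ and $s$, we define two kinds of *probes*. Each probe $e$ has an indicator $\chi_e(\theta)$, a configuration $b_e$ to play, a weight $k_{e,\theta}$ and a bound $A_e$. Its mass is $\beta_e=\mathbb E_q\chi_e$.

**Cell probes.** For each cell $J$ that occurs, consider the law of $[\theta]_J$ under $q$, conditioned on $J\in\mathcal P(\theta)$. Apply Proposition 4, remove $S$, and repeat on the remaining conditional law. After at most $\lceil\log_2(1/\zeta)\rceil$ applications, the leftover conditional mass is at most $\zeta$. Each pair $e=(J,S)$ is a probe, with

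$$\chi_e(\theta)=\mathbf 1\{J\in\mathcal P(\theta),\ [\theta]_J\in S\}.$$

It draws $(\xi,b)$, plays the corner $b_e=b$, and uses $k_{e,\theta}=k_{[\theta]_J}(\xi)$ and $A_e=A(d_J)$.

**Point probes.** Each $u\in\Gamma_L$ is a probe, with $\chi_u(\theta)=\mathbf 1\{u\in\mathcal C(\theta)\}$, $b_u=a(u)$ and $k_{u,\theta}=-1$. Set $A_u=\mathbf 1\{\beta_u>0\}$.

Let $\pi$ be the average of the uniform distributions on $\Gamma_0,\dots,\Gamma_L$, and let $\kappa=1/(4M)$. Define

$$p_e^0=\kappa\beta_e\ \text{ for cell probes},\qquad p_u^0=(1-\kappa)\pi(u)-\kappa\beta_u\ \text{ for point probes}.\tag{4}$$

Proposition 3 gives $\pi(u)\ge\beta_u/M$, so $p_e^0\ge\kappa\beta_e$ for every probe. Since $|\mathcal P|-|\mathcal C|=1$, the total mass in (4) lies in $[1-\kappa\zeta M,1]$.

Take $L=\lceil\log_2(TW)\rceil$ and $\zeta=1/(MT)$. By Proposition 3,

$$\sum_eA_e\le\sum_eA_e^2\le V:=C_1Un\ln^6(UWT)\tag{5}$$

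for an absolute constant $C_1$.

> **Algorithm 1: Dyadic exponential weights**
>
> Set $\eta=\sqrt{\ln|\mathcal B|/(17MVT)}$ and $\gamma=\eta V$. If $\gamma>1/2$, play arbitrarily. Otherwise, start with $\tilde q$ uniform on $\mathcal B$ and repeat:
>
> 1. Set $q=(1-1/T)\tilde q+(1/T)\,\mathrm{Unif}(\mathcal B)$. Draw $s$ and construct the probes.
> 2. Select probe $e$ with probability $p_e=(1-\gamma)p_e^0+\gamma A_e/\sum_{e'}A_{e'}$. With the remaining probability, play arbitrarily and skip the update.
> 3. Play $b_e$ and observe its loss $Y$.
> 4. Set $\hat\ell(\theta)=\chi_e(\theta)k_{e,\theta}Y/p_e$. Multiply $\tilde q(\theta)$ by $\exp(-\eta\hat\ell(\theta))$ and normalize.

**Theorem 1.** *Let $f_1,\dots,f_T:\mathcal B\to[0,1]$ be any submodular functions, fixed in advance, on a box of height $n\ge1$. Suppose that each observation lies in $[0,1]$ and has conditional mean $f_t(\theta_t)$. Then Algorithm 1 satisfies*

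$$\mathrm{Reg}_T=O\big(U^{3/2}\sqrt{nT}\,\ln^4(UWT)\big).$$

*In particular, every linear scalarization of the network problem admits regret $\tilde O(U^2\sqrt{WT})$.*

*Proof.* See Appendix C. ∎

### D. A Computationally Efficient Algorithm

Algorithm 1 stores one weight per configuration. At the price of an additional regret term, each UAV can instead keep its own distribution $\rho_i$ over its levels.

Set $\sigma=U^{1/2}T^{-1/4}$, $\omega=\sigma\ln(2UT)$ and $I=[-\omega,1+\omega]$. For $1\le v<W$, define

$$F_{i,v}=\sum_{w<v}\rho_i(w),\qquad G_{i,v}(u)=\frac1{1+e^{-(u-F_{i,v})/\sigma}}.$$

Put $G_{i,0}=1$, $G_{i,W}=0$ and $P_{i,v}=G_{i,v}-G_{i,v+1}$. Primes denote derivatives in $u$.

> **Algorithm 2: Decentralized exponential weights**
>
> Set $\eta=\sqrt{\ln W/(T(\sigma^{-2}+W))}$. Start with uniform $\rho_i$ and repeat:
>
> 1. The server broadcasts a uniform $u\in I$.
> 2. Each UAV independently selects $Z_i=v$ with probability $P_{i,v}(u)$.
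> 3. The server broadcasts the observed loss $Y$.
> 4. UAV $i$ multiplies $\rho_i(w)$ by $\exp(-\eta\hat\psi_i(w))$ and normalizes, where
> $$\hat\psi_i(w)=|I|\,Y\left(\mathbf 1\{Z_i<w\}\frac{P'_{i,Z_i}(u)}{P_{i,Z_i}(u)}+\mathbf 1\{Z_i=w\}\frac{G'_{i,w}(u)}{P_{i,w}(u)}\right).$$

**Theorem 2.** *For the network losses (1), Algorithm 2 uses $O(UW)$ real operations per round and satisfies $\mathrm{Reg}_T=\tilde O(U\sqrt{WT}+\sqrt U\,T^{3/4})$.*

*Proof.* See Appendix D. ∎

## VI. Identification of the Pareto Front

Solving each scalarization separately would add a power of $1/\varepsilon$. We avoid this by using the monotone dependence of minimizers on the weight, as in Topkis [17]. A solution for one weight splits the box into two boxes whose heights add up to $n$. The sample bound from Theorem 1 is linear in the height, so each layer of the recursion costs about as much as one scalarization.

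**Theorem 3.** *In a stationary network, an $\varepsilon$-front can be found with probability at least $1-\delta$ in $\tilde O(U^4W/\varepsilon^2)$ rounds. Its configurations form a chain.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *The continuous model admits regret $\tilde O(U^{4/3}T^{2/3})$. If it is stationary, an $\varepsilon$-front can be found with probability at least $1-\delta$ in $\tilde O(U^4/\varepsilon^3)$ rounds.*

*Proof.* Round each coordinate down to $\{0,1/W,\dots,(W-1)/W\}$. This loses at most $1/W$ in mean coverage and cannot increase the delay. Use $W=\max\{2,\lceil(T/U^4)^{1/3}\rceil\}$ in Theorem 1, noting that the claim is trivial for $T<U^4$. Use $W=\lceil2/\varepsilon\rceil$ and accuracy $\varepsilon/2$ in Theorem 3. ∎

## VII. Lower Bounds

**Theorem 4.** *Fix $\lambda=1/2$. The following worst-case bounds hold over stationary networks, even when coverage is known and deterministic.*

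1. *If $T\ge U^2W^3$, every algorithm has regret $\Omega(U\sqrt{WT})$.*
2. *If $\varepsilon\le1/(64W)$, finding an $\varepsilon$-minimizer of $f_{1/2}$ with probability $0.9$ requires a budget of $\Omega(U^2W/\varepsilon^2)$ rounds.*
3. *In the continuous model, the corresponding bounds are $\Omega(U^{2/3}T^{2/3})$ for $T\ge8U^2$ and $\Omega(U^2/\varepsilon^3)$ for $\varepsilon\le1/128$.*

*Proof.* See Appendix F. ∎

Thus the exponents of $W$, $T$ and $\varepsilon$ in Theorems 1 and 3 and Corollary 1 are optimal. For fixed $W$ and fixed $\varepsilon\le1/(64W)$, Theorem 2 also matches the factor $U^2$ in part 2, up to logarithms.

Time sharing cannot be dropped from the guarantee of Section IV-B.

**Theorem 5.** *Let $W=2$, $1\le k\le U$ and $\varepsilon<\min\{1/U,2^{-k}\}$. The server is given a Pareto-optimal reward vector of a stationary network. It must return, with probability at least $1/2$, one configuration that is at most $\varepsilon$ worse in each reward. In the worst case this requires at least $\frac12\binom Uk-1$ rounds.*

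*Proof.* See Appendix G. ∎

For $k=\lceil\log_2U\rceil$ and $\varepsilon=1/(4U)$, the bound is $U^{\Omega(\log U)}$. It also applies to maximizing the Chebyshev objective $\min\{c-z_1,r-z_2\}$ within $\varepsilon$. To see this, take $(z_1,z_2)$ to be the given vector minus $(1,1)$.

## VIII. Conclusion

With additive coverage and delays that increase with beamwidth, the exponential number of configurations is not a statistical obstacle to linear scalarization. Two aggregate rewards suffice to learn the time-sharing tradeoff under arbitrary dependence between UAVs. The rates match those of one UAV up to polynomial factors in $U$ and logarithms. Two questions remain open here: closing the factor $U$ between the regret bounds, and attaining Theorem 1 in polynomial time.

## Appendix

### A. Proof of Proposition 3

If $J=[u,u']$ is not clear because of coordinate $i$, then the half-open interval on which $a_i$ equals $\theta_i$ lies in the interior of $J$. That interval has length at least $2^{-L}$, so it contains a point of $\Gamma_L$. Hence all cells of depth $L$ are clear.

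The same observation shows that each coordinate makes at most one cell unclear at each depth. Each unclear cell creates at most one cut point. Thus $|\mathcal C(\theta)|\le U(L+1)$, which proves part 1.

For each $i$ we have $q(a_i(u)<\theta_i<a_i(u'))\le u'-u$. A point of $\Gamma_j\setminus\Gamma_{j-1}$ is used only if its cell of depth $j-1$ is unclear. That cell has length at most $2^{1-j}$, so a union bound proves part 2.

Finally, the path makes $n$ unit increments in total. Therefore $\sum_Jd_J\le n$ at each depth, and at most $n$ cells at that depth can be unclear for some $\theta$. This proves part 3. ∎

### B. Proof of Proposition 4

For $d=0$, play the only corner and take $k_x=1$. Let $d\ge1$ and $\delta_0=(\zeta/(2d))^{C}$, where $C$ is a sufficiently large absolute constant. Put

$$R^2=2d\ln(1+1/\delta_0),\qquad\Lambda=2\ln(1/\delta_0),\qquad\alpha=1/(R\sqrt\Lambda)\le1.$$

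**Step 1: removing outliers.** For $S\subseteq\operatorname{supp}\nu$, let $\mu_S$ be the conditional mean and put

$$N_S=\sum_{x\in S}\nu(x)(x-\mu_S)(x-\mu_S)^\top,\qquad N_\emptyset=0.$$

Choose $S$ to minimize $\ln\det(I+N_S/\delta_0)-R^2\nu(S)$. The full support has $\operatorname{tr}N_S\le d$, and hence value at most $-R^2/2$. It follows that $\nu(S)\ge1/2$.

Write $\mu=\mu_S$. Recentering can only reduce the scatter matrix, so for $x\in S$,

$$N_{S\setminus\{x\}}\preceq N_S-\nu(x)(x-\mu)(x-\mu)^\top.$$

By the matrix determinant lemma, removing $x$ lowers the logarithmic term by at least $\nu(x)(x-\mu)^\top(N_S+\delta_0I)^{-1}(x-\mu)$. By minimality, this is at most $R^2\nu(x)$.

Set $H=N_S/\nu(S)+\delta_0I$ and $y_x=H^{-1/2}(x-\mu)$. Writing $\mathbb E_x$ for expectation under $\nu(\cdot\mid S)$, we obtain

$$|y_x|\le R,\qquad\mathbb E_xy_x=0,\qquad\mathbb E_xy_xy_x^\top=I-\delta_0H^{-1}.\tag{6}$$

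**Step 2: the sample and the weights.** Draw $\xi\sim\mathcal N(0,I)$ and set $Z=\mu+\alpha H^{1/2}\xi$. Draw an independent uniform $v\in[0,1]$ and set $b_i=\mathbf 1\{Z_i>v\}$.

Let $\hat h:\mathbb R^d\to\mathbb R$ be the Lovász extension [15], which is the maximum of the affine functions (3) over all maximal chains. It is convex, and its subgradients have entries in $[-1,1]$. On the unit cube it satisfies $\hat h(z)=\int_0^1h(\mathbf 1\{z>v\})\,dv$. Thus $\mathbb E[h(b)\mid\xi]=\hat h(\bar Z)$, where $\bar Z$ is $Z$ clipped to the cube.

Define $G(\xi)=\hat h(Z)$ and

$$w_x=1+\alpha\langle\xi,y_x\rangle,\qquad t_x=G(\xi)+\langle\nabla G(\xi),\,y_x/\alpha-\xi\rangle.$$

Convexity gives $t_x\le G(y_x/\alpha)=h(x)$ almost surely. Since $\mathbb Ew_x=1$,

$$\mathbb E[w_xt_x]\le h(x)+\mathbb E[w_x^-(h(x)-t_x)],\tag{7}$$

where $w_x^-=\max\{-w_x,0\}$. By (6),

$$\mathbb E_x[w_xt_x]=G(\xi)-\delta_0\langle\nabla G(\xi),H^{-1}\xi\rangle.\tag{8}$$

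The last term has magnitude at most $\sqrt{d\delta_0}\,|\xi|$, because $\nabla G$ is $\alpha H^{1/2}$ times a subgradient of $\hat h$ and $H\succeq\delta_0I$.

Gaussian integration by parts gives $\mathbb E[w_xt_x]=\mathbb E[k_x^0G]$, where

$$k_x^0=w_x\big(1+d+\langle\xi,y_x\rangle/\alpha-|\xi|^2\big)-|y_x|^2+\alpha\langle\xi,y_x\rangle.$$

Set $k_x=k_x^0$ when $|w_x-1|\le1$ and $|\xi|^2\le d\Lambda$. Otherwise set $k_x=0$. Then $|k_x|=O(R^2\Lambda)$, which is the required bound. Gaussian tail bounds show that the excluded event has probability at most $2(d+1)\delta_0$.

**Step 3: the errors.** Each of $k_x^0,w_x,t_x,G$ is bounded in magnitude by $(d\Lambda)^{O(1)}(1+|\xi|)^3$. By Cauchy–Schwarz, the quantities

$$\mathbb Ew_x^-,\qquad\mathbb E[w_x^-(h(x)-t_x)],\qquad\mathbb E|(k_x-k_x^0)G|$$

are all at most $\sqrt{\delta_0}\,(d\Lambda)^{O(1)}$.

To control clipping, use (6) to write

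$$\mathbb E_x[w_xx]=Z-\alpha\delta_0H^{-1/2}\xi.$$

Since $\mathbb E_xw_x=1$, each coordinate of the left side is within $\mathbb E_xw_x^-$ of $[0,1]$. Therefore

$$|G(\xi)-\hat h(\bar Z)|\le\|Z-\bar Z\|_1\le d\,\mathbb E_xw_x^-+\sqrt{d\delta_0}\,|\xi|.$$

Consequently, $\mathbb E[k_xh(b)]$ differs from $\mathbb E[w_xt_x]$ by at most $\sqrt{\delta_0}\,(d\Lambda)^{O(1)}$. The same bound holds for the difference between $\mathbb Eh(b)$ and $\mathbb EG$. For large enough $C$, all these errors together are at most $\zeta$.

Parts 1 and 2 now follow from (7) and (8). For part 3, Jensen's inequality gives $\mathbb EG\ge\hat h(\mu)$. The level-set formula for $\hat h$ gives $\hat h(\mu)\ge\mathbb E_x\varphi(x)$ for every separable $\varphi\le h$. ∎

### C. Proof of Theorem 1

If $\gamma>1/2$, the claimed bound exceeds $T$ for a suitable constant. Assume $\gamma\le1/2$.

We use the standard exponential-weights inequality (see [18]). For $K$ actions and estimates satisfying $\eta\hat\ell_t\ge-1$,

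$$\sum_t\langle\tilde q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\theta)\le\frac{\ln K}\eta+\eta\sum_t\langle\tilde q_t,\hat\ell_t^2\rangle.\tag{9}$$

It follows by applying $e^{-x}\le1-x+x^2$ to the total weight.

Fix a round and its history, and write $f=f_t$. Set $\hat\ell=0$ when no probe is selected. Given $s$, the mean of $\hat\ell(\theta)$ is

$$\ell(\theta)=\sum_e\chi_e(\theta)\,\mathbb E[k_{e,\theta}f(b_e)].$$

**Step 1: $\ell$ is a lower bound.** Apply (2) to the endpoints of the cells in $\mathcal P(\theta)$:

$$f(\theta)\ge\sum_{J\in\mathcal P(\theta)}f([\theta]_J)-\sum_{u\in\mathcal C(\theta)}f(a(u)).\tag{10}$$

The restriction of $f$ to the corners of a cell is submodular, so Proposition 4(1) applies. A leftover corner contributes zero to $\ell$ and a nonnegative amount to (10). Hence

$$\ell(\theta)\le f(\theta)+\zeta M\quad\text{for every }\theta.\tag{11}$$

**Step 2: the mean of $\ell$ pays for exploration.** Put

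$$Q=\sum_{\text{cell probes }e}\beta_e\,\mathbb Ef(b_e)-\sum_u\beta_uf(a(u)),\qquad\bar f=\int_0^1f(a(u))\,du.$$

The cell probes have total mass at most $M$. Proposition 4(2) therefore gives

$$Q\le\langle q,\ell\rangle+\zeta M.\tag{12}$$

Extend the quantile path to a maximal chain, and take $\varphi$ from (3). Since $\varphi$ is separable and equals $f$ on the path, $\mathbb E_q\varphi=\bar f$.

Apply Proposition 4(3) with this same $\varphi$ in every cell. The leftover corners have total mass at most $\zeta M$, and $\varphi\le1$ there. Thus

$$Q\ge\mathbb E_q\Big[\sum_{J\in\mathcal P(\theta)}\varphi([\theta]_J)-\sum_{u\in\mathcal C(\theta)}\varphi(a(u))\Big]-2\zeta M=\bar f-2\zeta M.\tag{13}$$

The equality uses the separable case of (2).

By (4), the expected loss given $s$ is at most

$$\gamma+(1-\kappa)\sum_u\pi(u)f(a(u))+\kappa Q+\kappa\zeta M.$$

Averaging over $s$ turns the sum into $\bar f$. With (12) and (13), this yields

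$$\mathbb Ef(\theta_t)\le\mathbb E\langle q,\ell\rangle+\gamma+3\zeta M.\tag{14}$$

**Step 3: range and variance.** By (5), $|\hat\ell|\le V/\gamma=1/\eta$, so (9) applies. Also, $p_e\ge\kappa\beta_e/2$ and $\tilde q\le2q$. Hence

$$\mathbb E\langle\tilde q,\hat\ell^2\rangle\le2\sum_{e:\beta_e>0}\frac{\beta_eA_e^2}{p_e}\le16MV.\tag{15}$$

**Step 4: summation.** Recall that $\zeta M=1/T$. For any fixed $\theta$, (9), (11) and (15) give

$$\sum_t\mathbb E\langle\tilde q_t,\ell_t\rangle\le\sum_tf_t(\theta)+1+\frac{\ln|\mathcal B|}\eta+16\eta MVT.$$

The right side is nonnegative. By (11), $\langle q_t,\ell_t\rangle\le(1-1/T)\langle\tilde q_t,\ell_t\rangle+2/T$. Summing (14), we obtain

$$\mathrm{Reg}_T\le6+\frac{\ln|\mathcal B|}\eta+17\eta MVT=6+2\sqrt{17MVT\ln|\mathcal B|}.$$

Substituting $M$, $V$ and $\ln|\mathcal B|\le U\ln W$ completes the proof. ∎

### D. Proof of Theorem 2

The claim is trivial if $\omega>1$ or $T<9\ln W$, so assume otherwise. Then $|I|\le3$.

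Fix a round with loss $f$. Draw independent standard logistic variables $\xi_i$, and put

$$\tau_{i,v}=F_{i,v}+\sigma\xi_i,\qquad Z_i(u)=|\{1\le v<W:\tau_{i,v}\le u\}|.$$

Then $Z(u)$ has the distribution used by the algorithm. As $u$ runs over $\mathbb R$, it almost surely traces a maximal chain. Let $m_{i,v}$ be the increments of $f$ on this chain. Proposition 1 gives $\sum_{i,v}|m_{i,v}|\le1$. Define

$$\psi_i(w)=\mathbb E\sum_{v=1}^wm_{i,v}\mathbf 1\{\tau_{i,v}\in I\}.$$

Except with probability $1/T$, we have $|\sigma\xi_i|\le\omega$ for all $i$, so every $\tau_{i,v}$ lies in $I$. Thus (3) gives

$$f(0)+\sum_i\psi_i(\theta_i)\le f(\theta)+1/T.$$

On the same event, the probability that a uniform $u\in I$ exceeds $\tau_{i,v}$ is within $2\omega$ of $1-F_{i,v}$. Hence

$$\mathbb Ef(Z(u))\le f(0)+\sum_i\langle\rho_i,\psi_i\rangle+2\omega+1/T.$$

The regret is therefore at most $2\omega T+2$ plus the sum of the $U$ individual regrets for the losses $\psi_i$.

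Fix $i$ and suppress that index. Let $h_u(v)=\mathbb Ef(v,Z_{-i}(u))$. The variable $\tau_v$ has density $G_v'$ and is independent of $Z_{-i}$. Summation by parts gives

$$\psi(w)=\int_I\sum_{v=1}^wG_v'\,\big(h_u(v)-h_u(v-1)\big)\,du=\int_I\Big(\sum_{v<w}P_v'\,h_u(v)+G_w'\,h_u(w)\Big)du.$$

Thus $\hat\psi$ is unbiased.

Since $G_v'=G_v(1-G_v)/\sigma$, we have $P_v'/P_v=(1-G_v-G_{v+1})/\sigma$, whose magnitude is at most $1/\sigma$. The other term of $\hat\psi$ is nonnegative, so $\eta\hat\psi\ge-1$. The logistic formula also gives $P_w\ge(1-e^{-\rho(w)/\sigma})G_w(1-G_w)$, and hence

$$G_w'/P_w\le1/\sigma+1/\rho(w).$$

Using $\int G_w'\le1$, we obtain

$$\mathbb E\langle\rho,\hat\psi^2\rangle\le18\sigma^{-2}+6(\sigma^{-1}+W).$$

By (9), each individual regret is $O\big(\sqrt{T(\sigma^{-2}+W)\ln W}\big)$. Substituting $\sigma$ and $\omega$ proves the theorem. ∎

### E. Proof of Theorem 3

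First consider one weight and a box of height $n'\ge1$. Run Algorithm 1 and return one of its played configurations uniformly at random. After $\tilde O(U^3n'/\epsilon_0^2)$ rounds, the expected suboptimality is at most $\epsilon_0/4$. By Markov's inequality, the output is $\epsilon_0/2$-optimal with probability at least $1/2$.

Repeat logarithmically many times, estimate each candidate's loss within $\epsilon_0/4$, and keep the best. This gives an $\epsilon_0$-minimizer with any prescribed confidence, at only logarithmic extra cost.

Put $D=\lceil\log_2(4/\varepsilon)\rceil$ and $\epsilon_0=\varepsilon/(2D)$. Start with the full box and the weight interval $[0,1]$. At each node, find an $\epsilon_0$-minimizer $m$ in the current box for the midpoint weight $\lambda$. Recurse on $\{\theta\le m\}$ within that box for the lower half of the weights, and on $\{\theta\ge m\}$ for the upper half. Stop after $D$ layers. The outputs form a chain.

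For $\lambda'\le\lambda$ and $\theta$ in the current box,

$$f_{\lambda'}(\theta\wedge m)-f_{\lambda'}(\theta)\le f_{\lambda'}(m)-f_{\lambda'}(\theta\vee m)\le f_\lambda(m)-f_\lambda(\theta\vee m)\le\epsilon_0.$$

The first inequality is submodularity. The second holds because $c$ is nondecreasing and $r$ is nonincreasing. The case $\lambda'\ge\lambda$ is symmetric. Each restriction therefore raises the relevant minimum by at most $\epsilon_0$, and each output is globally $D\epsilon_0$-optimal for its own weight.

Every weight is within $2^{-D}$ of a processed weight, and $|f_\lambda-f_{\lambda'}|\le|\lambda-\lambda'|$. The total error is at most $D\epsilon_0+2^{1-D}\le\varepsilon$.

In each layer, the heights sum to $U(W-1)$, and boxes of height zero need no samples. Assign failure probability $\delta2^{-D}$ to each node. The total number of rounds is then $\tilde O(DU^4W/\epsilon_0^2)=\tilde O(U^4W/\varepsilon^2)$. ∎

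### F. Proof of Theorem 4

We use the coordinatewise testing argument for combinatorial bandits [18], [19]. Fix $\Delta\le1/(4W)$, and choose a hidden configuration $w^*$ uniformly. Let

$$X^{\rm cov}(\theta)=\frac1U\sum_i\frac{\theta_i}{2W},\qquad p_i(w)=\frac14+\frac w{2W}-\Delta\mathbf 1\{w=w_i^*\}.$$

In each round, draw a uniform UAV $i$ and a uniform $v\in[0,1]$. That UAV is slow at level $w$ if $v\le p_i(w)$, and all other UAVs are fast. The delay reward is zero if some UAV is slow and one otherwise. Each $p_i$ is increasing, so this is a valid network. Its mean loss is

$$f_{1/2}(\theta)=\frac58-\frac\Delta{2U}\sum_i\mathbf 1\{\theta_i=w_i^*\}.$$

Fix $i$ and $w^*_{-i}$. Let $\mathbb P_w$ be the law of the experiment when $w_i^*=w$. Let $\mathbb P_\circ$ be the law without the perturbation in coordinate $i$. All probabilities of a slow round lie in $[1/8,3/4]$. If $N_w$ counts the rounds with $\theta_i=w$, then

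$$\mathrm{KL}(\mathbb P_\circ,\mathbb P_w)\le10(\Delta/U)^2\,\mathbb E_\circ N_w.$$

For any recommendation $\hat\theta$ after $T$ rounds, Pinsker's and Jensen's inequalities give

$$\frac1W\sum_w\mathbb P_w(\hat\theta_i=w)\le\frac1W+\sqrt{\frac{5T\Delta^2}{U^2W}}.$$

This is at most $3/4$ when $T\le U^2W/(80\Delta^2)$. The expected suboptimality is then at least $\Delta/8$.

For part 1, take $\Delta=U\sqrt{W/(80T)}$ and recommend a uniformly chosen played configuration. For part 2, take $\Delta=16\varepsilon$. The suboptimality has mean at least $2\varepsilon$ and never exceeds $8\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/8$.

For part 3, use coverage $\sum_i\theta_i/(2U)$ and the delays of level $\max\{\lceil W\theta_i\rceil-1,0\}$. The observations carry no additional information, and the suboptimality is at least that of the corresponding discrete configuration. Choose $W=\lfloor(T/U^2)^{1/3}\rfloor$ for regret and $W=\lfloor1/(64\varepsilon)\rfloor$ for identification. ∎

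### G. Proof of Theorem 5

We hide a parity, a device used in statistical-query lower bounds for conjunctions [20]. Identify a configuration with its set $S$ of wide beams, and let its coverage be $|S|/U$.

Choose a hidden $k$-set $A$ uniformly. In each round, draw a set $B$ of UAVs uniformly subject to $|B\cap A|$ being even. A UAV is slow exactly when it belongs to $B$ and uses the wide beam. With the same zero-one delay reward as above,

$$r(S)=2^{-|S|}\big(1+\mathbf 1\{A\subseteq S\}\big).$$

Give the server the Pareto-optimal vector $(k/U,2^{1-k})$. An acceptable answer must satisfy $|S|\ge k$ and $r(S)>2^{-k}$, which forces $S=A$.

Couple the experiment with one in which $B$ is uniform without the parity condition. While the histories agree, a query $S$ separates them with probability $2^{-|S|}\mathbf 1\{A\subseteq S\}$. The queries in the second experiment are independent of $A$. Averaging over $A$, each round therefore contributes at most

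$$\max_j\ 2^{-j}\binom jk\Big/\binom Uk\le1\Big/\binom Uk$$

to the probability of separation. The answer in the second experiment equals $A$ with probability at most $1/\binom Uk$. Hence the success probability after $T$ rounds is at most $(T+1)/\binom Uk$. ∎
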